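# Pure Noise Is Not the Worst Case: The Agnostic Cost of Overfitting Without the Gaussian Ansatz

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of overfitting in kernel ridge regression is the risk of the interpolant divided by the risk of the best ridge solution. Under a Gaussian ansatz, Zhou, Simon, Vardi and Srebro showed that no target costs more than pure noise. We determine the worst case without the ansatz, for arbitrary kernels with a diagonal spike and arbitrary square-integrable labels. With effective dimension $k$, condition number $s$ and $3k\le n\le k^2$ samples, the worst-case cost exceeds one by order
$$k/n+s\min\{1,\ se^{-n/k},\ ke^{-n/k}\}.$$
For pure noise the order is $(k/n)(1+se^{-n/k})$. The ansatz predicts $O(k/n)$ for both. Thus benign overfitting of every target can take twice as many samples as benign overfitting of noise. Between the two thresholds, we give shift-invariant kernels on the hypercube for which noise costs $1+O(1/\log n)$ and a noiseless target costs almost $n/\log n$. The upper bounds rest on a matrix Chernoff inequality with no dimensional factor.

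## 1 Introduction

A predictor can fit noisy labels exactly and still generalize (Bartlett et al., 2020). The harm done by such a fit is usually classified as benign, tempered or catastrophic (Mallinar et al., 2022). Zhou et al. (2024) proposed to measure it agnostically, by comparing the interpolant with optimally tuned ridge regression on the same task. Working with a closed-form risk estimate derived under a Gaussian ansatz, they proved that the ratio is at most a spectral quantity $\mathcal E_0$, with equality for pure noise. If this held for the true risk, one experiment with random labels would certify a kernel for every target.

Existing rigorous results do not settle whether it does. The estimate is accurate when the features concentrate (Cheng & Montanari, 2024; Misiakiewicz & Saeed, 2024), but dependent features can behave differently (Cheng et al., 2024). Under leverage conditions, high-probability risk bounds are available once $n\gtrsim k\log k$ (Cohen et al., 2013; Hsu et al., 2014; Barzilai & Shamir, 2024). Bounds in expectation are known for well-specified models (Mourtada & Rosasco, 2022). These bounds do not identify the worst ratio to the tuned estimator.

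On the negative side, misspecification can make least squares suboptimal (Vaškevičius & Zhivotovskiy, 2023). The closest example is due to Shamir (2022). He showed that when the norm of the high-dimensional tail varies with the input, the interpolant solves a reweighted problem and can be inconsistent. That effect disappears when the tail norm is constant, as it is for invariant kernels.

In this paper the tail norm is constant, and we find the worst-case cost up to absolute constants, both over all targets and for noise alone. The two answers differ. We obtain a necessary and sufficient condition for agnostic benign overfitting. We also construct a fully symmetric example in which the ansatz correctly predicts that noise is harmless, yet underestimates the cost of a noiseless target by a factor $n^{1-o(1)}$. The theorems of Zhou et al. concern their risk estimate and remain valid. Our results show how far they extend to the risk itself.

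## 2 Problem Formulation

We observe $n$ independent samples from a distribution $\mathcal D$ on $\mathcal X\times\mathbb R$ with $0<\mathbb Ey^2<\infty$. The input distribution has no atoms, which can always be arranged by appending an irrelevant coordinate. We write $R(f)=\mathbb E(f(x)-y)^2$ for the risk, $\|f\|_2^2=\mathbb Ef(x)^2$, and $\hat{\mathbb E}$ for the sample average. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide only absolute constants.

### 2.1 Kernels with a Spike

Let $K_S(x,x')=\sum_i\lambda_i\phi_i(x)\phi_i(x')$ be any Mercer kernel, of finite or infinite rank. The $\phi_i$ are orthonormal, $\lambda_1\ge\lambda_2\ge\dots>0$, and $\mathcal H$ is the associated Hilbert space. For $\gamma>0$ we consider
$$K(x,x')=K_S(x,x')+\gamma\,\mathbf 1[x=x'].$$
The spike is the limit of many "junk" features of total variance $\gamma$ (Zhou et al., 2020). It is also the zero-width limit of the spiky-smooth kernels of Haas et al. (2023).

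Kernel ridge regression with $K$ and ridge $\delta\ge0$ interpolates when $\delta=0$. Away from the training inputs it agrees with
$$\hat f_\delta=\arg\min_{g\in\mathcal H}\ \hat{\mathbb E}(g(x)-y)^2+\frac{\gamma+\delta}{n}\|g\|_{\mathcal H}^2,$$
so its risk is $R(\hat f_\delta)$. Our results therefore also describe, for an arbitrary kernel $K_S$, the cost of using ridge $\gamma$ when a larger ridge is better.

### 2.2 Effective Dimension and Condition Number

Put $\eta=\gamma/n$ and $L_i=\lambda_i/(\lambda_i+\eta)$. The *condition number* is $s=\lambda_1/\eta$. We say that the *effective dimension* is at most the integer $k$ if
$$\sum_i\frac{L_i}{L_1}\,\phi_i(x)^2\le k-1\quad\text{almost surely}.\tag{1}$$
This is the usual bound on ridge leverage, normalized by $L_1$. The left side is constant and equals $\sum_iL_i/L_1$ for inner-product kernels on the sphere and shift-invariant kernels on compact groups, with uniform inputs. For those kernels, $k$ and $s$ depend only on the spectrum.

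### 2.3 The Gaussian Prediction

In this model, the effective regularization $\kappa_0$ of Zhou et al. solves $\sum_i\lambda_i/(\lambda_i+\kappa_0)+\gamma/\kappa_0=n$. Hence $\kappa_0\ge\eta$. Taking expectations in (1) gives $\sum_iL_i\le k$, so
$$\mathcal E_0=\Big(1-\frac1n\sum_i\frac{\lambda_i^2}{(\lambda_i+\kappa_0)^2}\Big)^{-1}\le\Big(1-\frac kn\Big)^{-1}.$$
The prediction is that every target is overfit benignly whenever $k=o(n)$, regardless of $s$.

## 3 Cost of Overfitting

**Definition 1.** The cost of overfitting is
$$C=\frac{\mathbb ER(\hat f_0)}{\inf_{\delta\ge0}\mathbb ER(\hat f_\delta)}.$$
We write $C_{\rm noise}$ for its value when $y$ is independent of $x$, with mean zero and variance one. In that case $C_{\rm noise}=1+\mathbb E\|\hat f_0\|_2^2$. Let $C^*$ and $C^*_{\rm noise}$ be the suprema of these costs over all kernels and distributions with condition number $s$ and effective dimension at most $k$.

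**Theorem 1.** *For $k\ge4$, $3k\le n\le k^2$ and every $s\ge1$,*
$$C^*-1\asymp\frac kn+s\min\big\{1,\ se^{-n/k},\ ke^{-n/k}\big\},\tag{2}$$
$$C^*_{\rm noise}-1\asymp\frac kn\big(1+se^{-n/k}\big).\tag{3}$$

The proof is in Appendix A. The term $k/n$ is the Gaussian prediction. The factor $e^{-n/k}$ is, up to constants, the probability that a region of mass $1/k$ receives no sample. In our examples, noise drives the prediction on such a region to size about $\sqrt{sk/n}$, while a fixed target can drive it to size $s$.

One of the upper bounds in (2) has a short proof. The same argument limits how far a target can be from noise for any individual kernel.

**Theorem 2.** *For every kernel and distribution as in Section 2, $C\le(1+\sqrt s/2)^2$, and*
$$\mathbb E\sqrt{R(\hat f_0)}\le\Big(1+\sqrt{n(C_{\rm noise}-1)}\Big)\inf_{\delta\ge0}\sqrt{\mathbb ER(\hat f_\delta)}.\tag{4}$$

*Proof.* Let $M$ be the Gram matrix of $K_S$. Let $\mathcal I:\mathbb R^n\to L^2$ send a label vector to the corresponding $\hat f_0$, and put $\hat r_i=y_i-\hat f_\delta(x_i)$. The resolvent identity for $M+\gamma I$ and $M+(\gamma+\delta)I$ gives
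$$\hat f_0-\hat f_\delta=\frac{\delta}{\gamma+\delta}\,\mathcal I\hat r .$$
Compare the ridge objective at $\hat f_\delta$ with its value at an independent copy of $\hat f_\delta$. The expected penalties cancel, so $\mathbb E|\hat r|^2\le n\,\mathbb ER(\hat f_\delta)$.

For any $v\in\mathbb R^n$,
$$\|\mathcal Iv\|_2^2\le\lambda_1v^\top M(M+\gamma I)^{-2}v\le \frac{s}{4n}|v|^2.$$
The first claim follows by the triangle inequality. The second follows from Cauchy–Schwarz, since $\mathbb E\|\mathcal I\|_{\rm HS}^2=C_{\rm noise}-1$. ∎

### 3.1 Benign Overfitting

Theorem 1 gives the counterpart of Corollary 1 of Zhou et al. for the true risk.

**Corollary 1.** *Let $k$ and $s$ vary with $n$ in the range of Theorem 1. Then $C^*\to1$ if and only if*
$$n/k-\log s-\log\min\{s,k\}\to\infty.$$
*If $s\to\infty$, then $C^*_{\rm noise}\to1$ if and only if $n/k-\log s+\log\log s\to\infty$.*

For large $s\le k$, the threshold is $n\sim k\log s$ for noise and $n\sim2k\log s$ for arbitrary targets. Neither involves $\log k$. When $s=k^{o(1)}$, the agnostic guarantee therefore holds with $o(k\log k)$ samples.

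**Example 1** (Junk features). Example 2 of Zhou et al. has $d_S$ unit eigenvalues and $\gamma=1$, so $s=n$. Suppose the eigenfunctions are bounded by one, so that we can take $k=d_S+1$. The ansatz asks only for $d_S=o(n)$. Over the class with these values of $k$ and $s$, the threshold is $n\sim d_S\log d_S$ for noise and $n\sim2d_S\log d_S$ for arbitrary targets.

### 3.2 Catastrophic Overfitting

The expensive targets come from a family that can be solved exactly. Partition $\mathcal X$ into cells $c$ of masses $\pi_c$, and choose positive weights $w_c$ that sum to one. Let $g$ equal $g_c=\sqrt{w_c/\pi_c}$ on cell $c$, so $\|g\|_2=1$. Take $y=g(x)$, $\gamma=n/s$ and
$$K_S(x,x')=\frac{\mathbf 1[c(x)=c(x')]}{\pi_{c(x)}}-g(x)g(x').\tag{5}$$
This kernel projects onto the cellwise constant functions orthogonal to $g$. Its nonzero eigenvalues equal one, so the left side of (1) is $K_S(x,x)$.

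**Lemma 1.** *Let $n_c$ be the number of samples in cell $c$, and set*
$$h_c=\Big(\frac{n_c}{n\pi_c}+\frac1s\Big)^{-1},\qquad \bar h=\sum_cw_ch_c.$$
*Then $C=\mathbb ER(\hat f_0)$, and*
$$R(\hat f_0)=\frac{\sum_cw_ch_c^2}{\bar h^2}=1+\sum_cw_c\Big(\frac{h_c}{\bar h}-1\Big)^2.\tag{6}$$

*Proof.* Every $f\in\mathcal H$ has $R(f)=1+\|f\|_2^2$, so the best ridge risk is $1$, approached as $\delta\to\infty$. The residual $e=g-\hat f_0$ minimizes $\sum_c\pi_ce_c^2/h_c$ subject to $\sum_c\pi_ce_cg_c=1$. Hence $e_c=g_ch_c/\bar h$, which gives (6). ∎

An empty cell has $h_c=s$. The estimator fits the target on the occupied cells, and restores orthogonality to $g$ by taking large negative values on the empty ones.

## 4 Application: Shift-Invariant Kernels on the Hypercube

With equal masses and weights, the construction is shift-invariant. It also needs only finitely many junk features.

**Theorem 3.** *Let $k$ run through the powers of two, let $\omega_k\to\infty$ with $\omega_k\le\log k$, and put $n=\lfloor k\log(k/\omega_k)\rfloor$. There are strictly positive definite, shift-invariant kernels on Boolean hypercubes such that, with uniform inputs:*

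*(a) $\mathcal E_0=1+O(1/\log n)$;*

*(b) $C_{\rm noise}=1+O(1/\log n)$;*

*(c) for the noiseless target $y\equiv1$, infinite ridge has risk $1$, while*
$$R(\hat f_0)=\Big(\frac14+o_P(1)\Big)\frac{n}{\omega_k\log n}.$$

*Proof.* First work in the model (5), with $k$ cells and $\pi_c=w_c=1/k$. Then $g\equiv1$ and $K_S(x,x)=k-1$. Put $t=n/k$, $p=(1-1/k)^n$ and $s=1/p$. We have $p\sim e^{-t}\sim\omega_k/k$ and $k\sim n/\log n$. Part (b) follows from (3).

Let $\hat p$ be the fraction of empty cells. The events that different cells are empty are negatively correlated, and $kp\to\infty$. Chebyshev's inequality gives $s\hat p\to1$ in probability.

Since $t,s\to\infty$, each $h_c\mathbf 1[n_c\ge1]$ tends to one in probability. Its second moment is at most
$$\mathbb E\frac{6t^2}{(n_c+1)(n_c+2)}\le6,$$
so it also converges in $L^1$. Thus $\bar h=2+o_P(1)$ and $\frac1k\sum_ch_c^2=s^2\hat p+O_P(1)$. Now (6) gives (c).

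Next take a hypercube with $kJ$ points, where $J$ is a power of two. Let the first $\log_2k$ coordinates determine the cell, and use
$$K(x,x')=k\,\mathbf 1[c(x)=c(x')]-1+\gamma\,\mathbf 1[x=x'].$$
The eigenfunctions are the parities. There are $k-1$ eigenvalues equal to $1+\gamma/(kJ)$, and the rest equal $\gamma/(kJ)$.

When the training and test inputs are all distinct, the prediction agrees with the atomless model having the same cells and labels. Otherwise the ridgeless prediction, defined as the limit $\delta\downarrow0$, is linear in the labels with coefficients that depend only on which cells and points coincide. These coefficients are bounded independently of $J$. A coincidence of points has probability at most $n^2/(kJ)$, so (b) and (c) persist when $J$ is large enough.

Finally, Theorem 2 of Zhou et al. states that $\mathcal E_0\le(1-j/n)^{-2}(1-n/R_j)_+^{-1}$ for $j<n$, where $R_j=(\sum_{i>j}\lambda_i)^2/\sum_{i>j}\lambda_i^2$. For the spectrum of $K$ we have $R_{k-1}=kJ-k+1$. This gives (a) for large $J$. ∎

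The sequence $\omega_k$ may grow arbitrarily slowly, so the factor $n$ in (4) cannot be replaced by anything of smaller order. The example also attains the leading constant $1/4$ in the first bound of Theorem 2. The constant target is only a convenience: multiplying the kernel by $\chi(x)\chi(x')$ turns it into any prescribed parity $\chi$.

## 5 Conclusion

The principle that pure noise is the most expensive target fails without the Gaussian ansatz. It fails even with uniform inputs, shift invariance, $\pm1$-valued eigenfunctions and a benign spectrum. For kernels with a spike, Theorem 1 gives its replacement up to constants, and Corollary 1 says exactly when the agnostic conclusion of Zhou et al. can be guaranteed from $k$ and $s$.

These are worst-case statements over a class, and a particular kernel may do much better. Finding the worst case for a prescribed full spectrum, with no spike, remains open.

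## A Supplemental Proofs

This appendix proves Theorem 1. Throughout, $t=n/k\ge3$.

### A.1 A Matrix Chernoff Bound in Operator Norm

The usual matrix Chernoff argument bounds an expected trace and pays a factor of the dimension (Ahlswede & Winter, 2002; Tropp, 2012). We need to bound the expected operator in each direction. The proof combines the one-step contraction of the randomized Kaczmarz method (Strohmer & Vershynin, 2009) with a word-by-word estimate in the spirit of Buchholz (2001).

**Lemma 2.** *Let $Y_1,\dots,Y_n$ be independent random self-adjoint operators on a separable Hilbert space, with $0\preceq Y_i\preceq I$ and $\mathbb EY_i\succeq\mu_iI$, where $\mu_i\ge0$. For every $\theta\ge0$,*
$$\Big\|\mathbb E\exp\Big(-\theta\sum_iY_i\Big)\Big\|\le\prod_i\big(1-\mu_i(1-e^{-\theta})\big).$$

*Proof.* Put $Q_i=I-Y_i$, so $\mathbb EQ_i^2\preceq\mathbb EQ_i\preceq(1-\mu_i)I$. The expansion
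$$\exp\Big(-\theta\sum_iY_i\Big)=e^{-n\theta}\sum_{m\ge0}\frac{\theta^m}{m!}\sum_{i_1,\dots,i_m}Q_{i_m}\cdots Q_{i_1}$$
is an average over random words whose letter counts are independent Poisson$(\theta)$ variables. Each letter is therefore present independently with probability $1-e^{-\theta}$. It suffices to prove, for a fixed word, that
$$\|\mathbb E\,Q_{i_m}\cdots Q_{i_1}\|\le\prod_{i\text{ present}}(1-\mu_i).$$

Start from a deterministic unit vector and apply the factors in order. Immediately after the last occurrence of a letter $i$, integrate out $Y_i$; call this operation $\mathbb E_i$. By independence, the final vector is the expected product applied to the initial vector. We track $(\mathbb E\|F\|^2)^{1/2}$ for the current vector $F$.

- If $i$ occurs only once, its step replaces $F$ by $(\mathbb EQ_i)F$. This contributes a factor at most $1-\mu_i$.
- At the first of several occurrences, $F$ is independent of $Y_i$. The factor is at most $\sqrt{1-\mu_i}$.
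- At an intermediate occurrence, the factor is at most one.
- At the last of several occurrences, every unit vector $z$ satisfies $\langle z,\mathbb E_iQ_iF\rangle=\mathbb E_i\langle Q_iz,F\rangle\le\sqrt{1-\mu_i}\,(\mathbb E_i\|F\|^2)^{1/2}$. The factor is again at most $\sqrt{1-\mu_i}$.

Multiplying these factors proves the claim. ∎

We will use two scalar integrals. Let $\tau=t(1-e^{-\theta})$. For $\theta\le1$ we have $t\theta/2\le\tau\le t\theta$. For $\theta\ge1$, convexity in $e^{-\theta}$ gives $e^{-\tau}\le e^{-t}+e^{1-\theta-t/2}$. Splitting at $\theta=1$, we get for every $a>0$
$$\int_0^\infty e^{-a\theta-\tau}d\theta\lesssim\frac1t+\frac{e^{-t}}a,\qquad\int_0^\infty\theta(1+\tau)e^{-a\theta-\tau}d\theta\lesssim\frac1{t^2}+\frac{te^{-t}}{a^2}.\tag{7}$$

### A.2 Upper Bounds

Fix $\delta\ge0$ and put $\eta'=(\gamma+\delta)/n$. Give $\mathcal H$ the inner product
$$\langle g,h\rangle=\mathbb E[g(x)h(x)]+\eta'\langle g,h\rangle_{\mathcal H}.$$
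Unmarked norms and operators refer to this inner product. Let $\psi_x$ represent evaluation at $x$. The operator $L=\mathbb E\,\psi_x\otimes\psi_x$ has eigenvalues $\lambda_i/(\lambda_i+\eta')\le L_i$. With $\ell=L_1=s/(1+s)\ge1/2$, condition (1) gives
$$\|\psi_x\|^2\le(k-1)\ell,\qquad L\preceq\ell I,\qquad\operatorname{tr}L\le k.$$

Define $T=\hat{\mathbb E}\,\psi_x\otimes\psi_x+I-L$. Its quadratic form satisfies
$$q(g):=\langle g,Tg\rangle=\hat{\mathbb E}g^2+\eta'\|g\|_{\mathcal H}^2,\qquad\|g\|_2^2\le\|g\|^2\le\|g\|_2^2+q(g).\tag{8}$$
To apply Lemma 2, write
$$T=(1-\ell)I+\frac\ell tS,\qquad S=\sum_iY_i,\qquad Y_i=\frac1k\Big(\frac{\psi_{x_i}\otimes\psi_{x_i}}\ell+I-\frac L\ell\Big).$$
Then $0\preceq Y_i\preceq I$ and $\mathbb EY_i=I/k$. Also $T\succeq I/(1+s)$ and $T\succeq S/(2t)$. Since $T$ is a function of $S$, whenever $T\succeq I/\sigma$ we have
$$T^{-j}\preceq(3t)^j\big(S+(t/\sigma)I\big)^{-j},\qquad j=1,2.\tag{9}$$

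Let $f=\mathbb E[y\psi_x]$, the minimizer of $R(g)+\eta'\|g\|^2_{\mathcal H}$. Set
$$r=y-f(x),\qquad\rho^2=\rho_\delta^2=R(f),\qquad b=\mathbb E[r\psi_x]=(I-L)f.$$
The population risk $\rho_\delta^2$ is nondecreasing in $\delta$. We have $|\langle b,g\rangle|\le\rho\|g\|_2$, and so $\|b\|\le\rho$. For $U=\hat f_\delta-f$, the normal equations and an expansion of the square give
$$TU=\xi:=\hat{\mathbb E}[r\psi_x]-b,\qquad R(f+g)=\rho^2-2\langle b,g\rangle+\|g\|_2^2.\tag{10}$$

**Lemma 3.** *(a) $\mathbb ER(\hat f_\delta)\ge(1-\frac9{4t})\rho^2\ge\rho^2/4$.*

*(b) If $T\succeq I/\sigma$ on an event $G$, then*
$$\big|\mathbb E[R(\hat f_\delta);G]-\rho^2\big|\lesssim\big(1/t+\sigma^2e^{-t}+\mathbb P(G^c)\big)\rho^2.$$

*Proof.* Let $u^2=\mathbb E[\|U\|^2;G]$. Both $\xi$ and $(T-I)b$ are centered sample means with second moment at most $\rho^2/t$. Since $U=\xi-(T-I)U$,
$$|\mathbb E[\langle b,U\rangle;G]|\le\rho^2\sqrt{\mathbb P(G^c)/t}+\rho u/\sqrt t.\tag{11}$$

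For (a), let $G$ be the whole space. We have $\mathbb Eq(U)=\mathbb E\langle U,\xi\rangle\le\rho u/\sqrt t$. By (8), (10) and (11),
$$\mathbb ER(\hat f_\delta)\ge\rho^2-3\rho u/\sqrt t+u^2.$$
Minimizing over $u$ proves (a).

For (b), by (10) and (11) it suffices to show $u^2\lesssim(1/t+\sigma^2e^{-t})\rho^2$. The difficulty is that $\xi$ and $S$ are dependent.

For a set $J$ of $j$ indices, let $\xi_J=\frac1j\sum_{i\in J}(r_i\psi_{x_i}-b)$. Then $\mathbb E\|\xi_J\|^2\le k\rho^2/j$, and $\xi$ is the average of $\xi_J$ over all such sets. Use convexity and exchangeability, and then condition on the samples in $J$. Lemma 2, with $\mu_i=0$ for $i\in J$, gives
$$\mathbb E\langle\xi,e^{-\theta S}\xi\rangle\le\mathbb E\langle\xi_J,e^{-\theta S}\xi_J\rangle\le\frac{k\rho^2}j\,e^{-\tau(1-j/n)}.$$
With $j=\lceil n/(1+\tau)\rceil$, the right side is at most $e^2(1+\tau)e^{-\tau}\rho^2/t$. Now (9) and (7), with $a=t/\sigma$, yield
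$$u^2\le9t^2\int_0^\infty\theta e^{-a\theta}\,\mathbb E\langle\xi,e^{-\theta S}\xi\rangle\,d\theta\lesssim(1/t+\sigma^2e^{-t})\rho^2.\qquad∎$$

**The upper bound in (3).** Take $\delta=0$ and integrate over the noise. By (9), Lemma 2 and (7), with $\sigma=1+s$,
$$C_{\rm noise}-1=\frac1n\mathbb E\operatorname{tr}\big[LT^{-1}(\hat{\mathbb E}\,\psi_x\otimes\psi_x)T^{-1}\big]\le\frac kn\|\mathbb ET^{-1}\|\lesssim\frac kn(1+se^{-t}).$$

**The first two upper bounds in (2).** Theorem 2 gives $C-1\le5s/4$. Next, apply Lemma 3(b) at $\delta=0$ on the whole space, with $\sigma=1+s$. Together with Lemma 3(a) and $\rho_0\le\rho_\delta$, this gives $C-1\lesssim1/t+s^2e^{-t}$.

**The third upper bound in (2).** It remains to prove $C-1\lesssim1/t+kse^{-t}$. We may assume $ke^{-t}\le1$, since otherwise the first bound suffices. The proof uses two facts: an error in a single poorly sampled direction is shared by the ridge solution, and two such directions are much rarer than one.

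*Step 1: small eigenvalues.* For $\epsilon\le1/2$, let $\Pi_\epsilon$ be the spectral projection of $T$ onto $[0,\epsilon]$. It has finite rank, because $T-I$ is compact. It also satisfies $\Pi_\epsilon\preceq e^{2\theta t\epsilon}e^{-\theta S}$.

Since $T\succeq I-L$, every unit vector $z$ in its range has $\langle z,Lz\rangle\ge1/2$. Thus $\mathbf 1[\Pi_\epsilon\ne0]\le2\operatorname{tr}(L\Pi_\epsilon)$.

Let $G$ be the event that $T\succeq t^{-2}I$ for $\delta=0$. On $G$ the same inequality holds for every $\delta$, since increasing $\delta$ adds the same nonnegative quantity to $q(g)$ and $\|g\|^2$. Lemma 2 with $\theta=t$, conditioned on one sample, gives
$$\mathbb P(G^c\mid x_i,y_i)\lesssim ke^{-t}.\tag{12}$$
By Lemma 3(b) with $\sigma=t^2$, and $\rho_0\le\rho$,
$$\mathbb E[R(\hat f_0)-R(\hat f_\delta);G]\lesssim(1/t+ke^{-t})\rho^2.\tag{13}$$

*Step 2: two small eigenvalues.* Put $B_\epsilon=\|\Pi_\epsilon b\|^2\,\mathbf 1[\operatorname{rank}\Pi_\epsilon\ge2]$. Let $(e_i)$ be an orthonormal eigenbasis of $L$, with eigenvalues $l_i$. We use antisymmetric tensors, normalized by $\|v\wedge w\|^2=\|v\|^2\|w\|^2-\langle v,w\rangle^2$.

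If the rank is at least two, the range of $\Pi_\epsilon$ contains a unit vector $z$ orthogonal to $\Pi_\epsilon b$. Then $\|\Pi_\epsilon e_i\wedge\Pi_\epsilon b\|^2\ge\langle e_i,z\rangle^2\|\Pi_\epsilon b\|^2$. Hence
$$B_\epsilon\le2\sum_il_i\|\Pi_\epsilon e_i\wedge\Pi_\epsilon b\|^2\le2e^{4\theta t\epsilon}\sum_il_i\big\langle e_i\wedge b,\ e^{-\theta(S\otimes I+I\otimes S)}(e_i\wedge b)\big\rangle.$$

On antisymmetric tensors, $Y_i\otimes I+I\otimes Y_i$ has mean $2I/k$ and norm at most $(k+1)/k$. Indeed, the rank-one part of $Y_i$ contributes at most $(k-1)/k$, and the rest contributes at most $2/k$. Apply Lemma 2 after scaling by $k/(k+1)$. Since $n\le k^2$ implies $2n/(k+1)\ge2t-2$, we obtain
$$\mathbb EB_\epsilon\lesssim k\rho^2\exp\big(4\theta t\epsilon-2t(1-e^{-\theta})\big).$$
The choices $\theta=2$ and $\theta=t$ give, respectively,
$$\mathbb EB_{1/20}\lesssim ke^{-1.3t}\rho^2,\qquad\mathbb EB_{t^{-2}}\lesssim ke^{-2t}\rho^2.\tag{14}$$
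Define $Z=\rho^2+\hat{\mathbb E}r^2+t^2B_{1/20}$. By (12) and (14),
$$\mathbb EZ\lesssim\rho^2,\qquad\mathbb E[Z;G^c]\lesssim ke^{-t}\rho^2.\tag{15}$$

*Step 3: comparing the two estimators.* Let $V=\hat f_0-f$, with the same $f$ as in $U$. We claim that
$$q(V)\le q(U)+(\eta'/\eta)\,\hat{\mathbb E}r^2.\tag{16}$$
Diagonalize the form $\hat{\mathbb E}g^2$ in an $\mathcal H$-orthonormal basis, with eigenvalues $d_j$. The functional $g\mapsto\hat{\mathbb E}[rg]$ has coordinates $\sqrt{d_j}\,v_j$, where $\sum_jv_j^2\le\hat{\mathbb E}r^2$ by Bessel's inequality. In this basis,
$$U_j=\frac{\sqrt{d_j}\,v_j-\eta'f_j}{d_j+\eta'},\qquad V_j=\frac{\sqrt{d_j}\,v_j-\eta f_j}{d_j+\eta}.$$
These agree if $d_j=0$. Otherwise
$$V_j=(1-\alpha_j)U_j+\alpha_j\frac{v_j}{\sqrt{d_j}},\qquad\alpha_j=\Big(1-\frac\eta{\eta'}\Big)\frac{d_j}{d_j+\eta}\in[0,1].$$
By convexity, $V_j^2\le U_j^2+v_j^2/(d_j+\eta)$. Multiplying by $d_j+\eta'$ and summing proves (16).

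Let $\nu=\max\{\inf\operatorname{spec}T,\ \eta'/\lambda_1\}\ge1/s$. Then $q(g)\ge\nu\|g\|_2^2$ for all $g$, so
$$\|V\|_2^2\le q(U)/\nu+s\,\hat{\mathbb E}r^2.\tag{17}$$

*Step 4: the event $G^c$.* For any spectral projection $P$ of $T$, equation (10) gives $q(PU)=\hat{\mathbb E}[r\,PU]-\langle Pb,PU\rangle$. Two applications of the arithmetic–geometric mean inequality give
$$q(PU)\le\hat{\mathbb E}r^2+2|\langle Pb,PU\rangle|,\qquad q(PU)\le2\hat{\mathbb E}r^2+4\langle Pb,T^{-1}Pb\rangle.\tag{18}$$
In particular $q(U)\lesssim sZ$, and so $\|U\|_2^2+\|V\|_2^2\lesssim s^2Z$. The linear terms $\langle b,U\rangle$ and $\langle b,V\rangle$ in (10) are therefore $O(sZ)$.

Let $Q=\Pi_{1/20}$ if that projection has rank at most one, and let $Q=\Pi_{t^{-2}}$ otherwise. In both cases, (18) gives $q((I-Q)U)\lesssim Z$. By (10) and (17),
$$R(\hat f_0)-R(\hat f_\delta)\le q(QU)/\nu-\|U\|_2^2+O(sZ).$$

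If $Q$ has rank at most one, it is zero or projects onto the bottom eigenvector of $T$. Then (8) gives
$$q(QU)/\nu\le\|U\|^2\le\|U\|_2^2+O(sZ).$$

If $Q$ has rank at least two, then $Q=\Pi_{t^{-2}}$ and $q(QU)\le\|QU\|^2/9$. Substituting this in (8) gives $\|QU\|^2\lesssim\|U\|_2^2+Z$. We bound $q(QU)/\nu$ using the first inequality in (18) and $1/\nu\le s$.

In both cases,
$$R(\hat f_0)-R(\hat f_\delta)\lesssim sZ+s\sqrt{B_{t^{-2}}\,(\|U\|_2^2+Z)}.$$
The triangle inequality and Lemma 3(a) give $\mathbb E\|U\|_2^2+\rho^2\lesssim\mathbb ER(\hat f_\delta)$. By (14), (15) and Cauchy–Schwarz,
$$\mathbb E[R(\hat f_0)-R(\hat f_\delta);G^c]\lesssim kse^{-t}\,\mathbb ER(\hat f_\delta).$$
Adding (13) proves the third bound, since $\delta$ was arbitrary. ∎

### A.3 Lower Bounds

Let $\pi=1/(k-1)\le1/3$ and $m=\lfloor(k-1)/2\rfloor\ge k/4$. Since $n\le k^2$,
$$(1-\pi)^n\ge e^{-n/(k-2)}\ge e^{-t-4}.\tag{19}$$

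**The lower bound in (3).** Choose disjoint sets $A_1,A_1',\dots,A_m,A_m'$, each of mass $\pi$. Use unit eigenvalues, $\gamma=n/s$, and
$$\phi_j=\frac{\mathbf 1_{A_j}+s^{-1/2}\mathbf 1_{A_j'}}{\sqrt{\pi(1+1/s)}}.$$
Condition (1) holds. The supports are disjoint, so with $z=\hat{\mathbb E}\phi_1^2$,
$$C_{\rm noise}-1=\frac mn\,\mathbb E\frac z{(z+1/s)^2}.$$
Jensen's inequality for the size-biased law of $z$ gives
$$\mathbb E\frac z{(z+1/s)^2}\ge\frac{\mathbb Ez}{(\mathbb Ez^2/\mathbb Ez+1/s)^2}.$$
Since $\mathbb Ez=1$ and $\mathbb Ez^2\le2$, this is at least $1/9$.

Now condition on $A_1$ containing no sample. Then $n\pi(s+1)z$ is binomial with parameters $n$ and $\pi/(1-\pi)$. The conditional moments satisfy $\mathbb Ez\ge1/(2s)$ and $\mathbb Ez^2/\mathbb Ez\le2/s$. The same inequality gives a conditional lower bound of $s/18$. With (19), the two estimates prove the lower bound in (3).

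**The lower bound in (2).** We already have $C^*-1\ge C^*_{\rm noise}-1\gtrsim1/t$. This suffices if $s<8$, because then $s^2e^{-t}\lesssim1/t$.

For $s\ge8$, use (5) with $m$ small cells of mass $\pi$ and one large cell of mass $1-m\pi\ge1/2$. Condition (1) holds because $K_S(x,x)\le1/\pi$. Put
$$p=(1-\pi)^{n-1},\qquad w=\min\Big\{\frac12,\ \frac1{sp},\ \frac ms\Big\}.$$
Give each small cell weight $w/m$, and give the large cell weight $1-w$.

For a small cell $c$, let $F_c$ be the event that $x_1$ lies in the large cell and $c$ is empty. Then $\mathbb P(F_c)\ge p/2$. For every other cell $c'$,
$$h_{c'}\le s\,\mathbf 1[n_{c'}=0]+\frac{2n\pi_{c'}}{1+n_{c'}}.$$
Given $F_c$, the count $n_{c'}$ stochastically dominates a binomial variable with parameters $n-1$ and $\pi_{c'}$. So the last term has conditional mean at most $2$. The large cell is occupied, and each other small cell is empty with conditional probability at most $p$. Therefore
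$$\mathbb E[\bar h\mid F_c]\le2+swp+sw/m\le4.$$

The function $v\mapsto(s/v-1)_+^2$ is convex and nonincreasing on $(0,\infty)$. Lemma 1 and Jensen's inequality give
$$C-1\ge\frac{wp}2\Big(\frac s4-1\Big)^2\ge\frac{wps^2}{128}\gtrsim\min\{s^2p,\ s,\ ksp\}.$$
By (19), $p\gtrsim e^{-t}$. This completes the proof of Theorem 1. ∎
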